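# The Best Convex Loss for Personalized Dose Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning of an individualized dose rule uses a nonconvex loss because the familiar convex losses are inconsistent. We ask what fraction of the optimal value a convex loss can guarantee, and which convex loss guarantees the most. Suppose the model restricts the shape of the dose-response curve but not its position, width or height. We prove that every convex loss with a scalar score is then dominated by an asymmetric power loss or a limit of such losses. This complete class theorem gives exact answers. The best guarantee is $1/2$ for log-concave curves and $1/\sqrt2$ for curves that are concave on their support, and weighted absolute deviation attains both. For a concave rise followed by a log-concave fall it is $(\sqrt5-1)/2$. For curves that are concave on the whole dose range, we construct a convex loss that guarantees $0.84$ in the limit and prove that none exceeds $\cos^2(\pi/8)\approx0.854$. For combinations of $m$ drugs with log-concave response, the best guarantee lies between $e^{-m}$ and $e^{1/3-m}$.

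**Keywords:** Complete Class; Convex Surrogate; Dose Finding; Log-Concavity; Quantile Regression

## 1 Introduction

Many drugs help a patient only within a window of doses. Below the window there is little effect, and above it toxicity outweighs benefit. Its position and width differ between patients, so an individualized dose rule (IDR) uses baseline covariates to aim for each patient's peak.

Outcome weighted learning (O-learning) estimates a treatment rule by minimizing a loss weighted by the observed rewards. With two treatments, a convex loss gives the optimal rule (Zhao et al., 2012). Chen, Zeng and Kosorok (2016) extended the approach to a continuous dose. Their Lemma 1 shows that absolute deviation targets the median of the normalized dose-response curve, whereas the optimal dose is its mode. They therefore adopted a truncated loss, with an algorithm that finds local minima. Later direct methods also optimize nonconvex kernel-smoothed criteria (Kallus and Zhou, 2018; Ai, Fang and Xie, 2024). Relatedly, no single loss has the mode as its minimizer over rich classes of densities (Heinrich, 2014).

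Inconsistency does not tell us how much benefit is lost, or whether a better convex loss could make the shortfall negligible. Existing bounds concern particular losses. Inequalities for sections through a centroid imply that least squares retains $2/3$ of the optimal value for concave curves and $1/e$ for log-concave curves (Makai and Martini, 1996; Fradelizi, 1997). The closest work is Biggs (2022), who proves tight revenue guarantees for two families of convex losses in contextual pricing. In binary classification, Ben-David et al. (2012) compare all convex surrogates and find the hinge loss essentially best. We know of no such comparison for a continuous action.

In this paper, we optimize over all convex losses with a scalar score. The loss need not be smooth or a function of the dose residual, and any continuous monotone link may convert the score to a dose. Our main theorem reduces this problem to two parameters. Bellini et al. (2014) showed that power losses generate the positively homogeneous generalized quantiles. We assume no equivariance, and show that giving it up gains nothing. The argument borrows the averaging idea of the Hunt–Stein theorem (Lehmann and Romano, 2005). Losses are unbounded, so the compactness needed for averaging must be derived from the guarantee itself.

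Section 2 defines the learners and their guarantees, and Section 3 describes computation. Section 4 presents the main results, which Section 5 extends to drug combinations. Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Individualized dose rule

A trial records covariates $\mathbf X$, a dose $A\in[0,1]$ drawn from a known positive density $\pi(a|\mathbf X)$, and a reward $R\in[0,1]$, where zero means no benefit. The dose-response curve at $\mathbf x$ is $Q_{\mathbf x}(a)=E(R\mid A=a,\mathbf X=\mathbf x)$. Under the usual causal assumptions, an IDR $f$ has value
$$\mathscr V(f)=E[Q_{\mathbf X}(f(\mathbf X))],$$
and the optimal rule $f_{opt}$ maximizes each $Q_{\mathbf x}$.

A *shape* is an upper semicontinuous unimodal function $Q:\mathbb R\to[0,1]$ with compact support and positive integral. Its *copies* are the curves $a\mapsto \omega Q((a-b)/\sigma)$, with $0<\omega\le1$ and $\sigma>0$, that are supported in $[0,1]$. A class of curves is *unit-free* if it consists of all copies of some family of shapes. Such a class makes no assumption about where the window lies, how wide it is, or how large the benefit is.

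### 2.2 Convex O-learning and its guarantee

A *convex learner* $\mathscr L$ consists of two losses $\ell_0(u,a)$ and $\ell_1(u,a)$ and a link $h:\mathbb R\to[0,1]$. The losses are convex in $u\in\mathbb R$ and integrable in $a$. The link is continuous and nondecreasing. The learner fits a score $g$ by minimizing
$$E\left[\frac{R\,\ell_1(g(\mathbf X),A)+(1-R)\,\ell_0(g(\mathbf X),A)}{\pi(A|\mathbf X)}\right],$$
and prescribes $h(g(\mathbf x))$.

O-learning is the case $\ell_0=0$. When the reward is binary, every loss has the displayed form, so our impossibility results also cover convex losses that depend nonlinearly on the reward. At a fixed covariate value, other design weights can be absorbed into the losses.

For a patient with curve $Q$, the population criterion is
$$L_Q(u)=\int_0^1\{Q(a)\ell_1(u,a)+(1-Q(a))\ell_0(u,a)\}\,da .$$
A dose is *recommended* for $Q$ if it is a limit point of $h(u_n)$ along a sequence with $L_Q(u_n)\to\inf L_Q$. The *guarantee* of $\mathscr L$ on a class $\mathscr Q$ is
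$$\rho(\mathscr L,\mathscr Q)=\inf\left\{\frac{Q(t)}{\max Q}:\ Q\in\mathscr Q,\ t\text{ recommended for }Q\right\}.$$
If every $Q_{\mathbf x}$ lies in $\mathscr Q$, an unrestricted population minimizer has value at least $\rho\,\mathscr V(f_{opt})$. Populations in which all patients share one curve show that this factor is tight.

### 2.3 Power losses

For $1\le p<\infty$ and $0<\tau<1$, let
$$\ell_{p,\tau}(u,a)=(1-\tau)(u-a)_+^p+\tau(a-u)_+^p .$$
For a shape $Q$, the function $\int Q(a)\ell_{p,\tau}(u,a)\,da$ has a unique minimizer $T_{p,\tau}(Q)$. This is the dose recommended by O-learning with $\ell_{p,\tau}$ and the link that clips to $[0,1]$. In particular, $T_{1,\tau}(Q)$ is the $\tau$-quantile of $Q/\int Q$.

We also include the limiting rules $T_{\infty,\tau}(Q)=(1-\tau)a_-+\tau a_+$ for $0\le\tau\le1$, where $[a_-,a_+]$ is the support of $Q$. We call all of these *power rules* and define their guarantees as above. They commute with increasing affine changes of dose.

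## 3 Computational Algorithm

The optimal loss in Theorem 2 below has $p=1$, so it can be fitted by weighted kernel quantile regression (Takeuchi et al., 2006). With kernel $K$ and penalty $\lambda\|f\|^2/2$, put $w_i=R_i/\{n\lambda\pi(A_i|\mathbf X_i)\}$. The dual problem is
$$\min_\alpha\ \frac12\sum_{i,j}\alpha_i\alpha_jK(\mathbf X_i,\mathbf X_j)-\sum_i\alpha_iA_i$$
subject to $\sum_i\alpha_i=0$ and $-(1-\tau)w_i\le\alpha_i\le\tau w_i$. The fitted rule is $\sum_i\alpha_iK(\cdot,\mathbf X_i)$ plus an intercept, clipped to $[0,1]$. This quadratic program is solved once and needs no initial rule or truncation level.

## 4 Theoretical Results

Call a dose $t$ *separating* if there are curves $Q^-$ and $Q^+$ such that, for every $\omega\in(0,1]$, all doses recommended for $\omega Q^-$ are below $t$ and all doses recommended for $\omega Q^+$ are above $t$. The following lemma extracts what we need from convexity.

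**Lemma 1**—*For a convex learner there are integrable functions $\psi_t(a)$, indexed by the separating doses, jointly measurable and nondecreasing in $t$, with the following property. If all doses recommended for a curve $Q$ are below $t$, then $\int Q\psi_t>0$. If all are above $t$, then $\int Q\psi_t<0$.*

**Proof:** The link takes values on both sides of $t$, so $u_t=\max\{u:h(u)\le t\}$ is finite and $h(u_t)=t$. Let $\psi_t^r(a)$ be the right derivative of $\ell_r(\cdot,a)$ at $u_t$. It is nondecreasing and right-continuous in $t$, hence jointly measurable. The right derivative of $L_Q$ at $u_t$ is
$$D_t(Q)=\int\psi_t^0+\int Q(\psi_t^1-\psi_t^0).$$
If $D_t(Q)\le0$, some minimizing sequence lies in $[u_t,\infty)$, so some recommended dose is at least $t$. Likewise, $D_t(Q)\ge0$ gives a recommended dose at most $t$.

Hence $D_t(\omega Q^+)<0<D_t(\omega Q^-)$. Letting $\omega\to0$ gives $\int\psi_t^0=0$ for every separating $t$. By monotonicity, $\psi^0_t=\psi^0_{t_0}$ almost everywhere for any fixed separating $t_0$. Take $\psi_t=\psi_t^1-\psi^0_{t_0}$. ∎

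Our main result, proved in Appendix A, is that the power rules form a complete class.

**Theorem 1**—*For every convex learner $\mathscr L$ there is a power rule $T$ such that*
$$\rho(\mathscr L,\mathscr Q)\le\rho(T,\mathscr Q)\qquad\text{for every unit-free class }\mathscr Q .$$

The same $T$ works for all classes at once. Moreover, no rule $T=T_{p,\tau}$ with finite $p$ is dominated by another power rule. To see this, choose $\kappa$ with $(1-\tau)\kappa^p=\tau$. Since $(2^p-1)/(3^p-1)$ is strictly decreasing in $p$, $T$ is the only power rule that returns $0$ for both
$$I_{[-\kappa,1]}\qquad\text{and}\qquad I_{[-2\kappa,1]}+\frac{2^p-1}{3^p-1}I_{[-\kappa,3]} .$$
Add $\delta^{-1/2}I_{[-\kappa\delta,\delta]}$ to each and normalize the height. Then $T$ still returns the optimal dose $0$. Any other fixed power rule retains only a fraction $O(\sqrt\delta)$ for one of the two shapes.

We next use Theorem 1 to obtain exact constants. A function $Q$ is *$s$-concave* if $Q^s/s$ is concave, with $\log Q$ used when $s=0$. Let $\mathscr C(s_1,s_2)$ be the unit-free class of curves that, on their support, are $s_1$-concave to the left of a maximizer and $s_2$-concave to its right. The two indices allow efficacy and toxicity to set in differently.

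**Theorem 2**—*Let $s_1,s_2>-1$. The largest guarantee of a convex learner on $\mathscr C(s_1,s_2)$ is the root $\rho_*\in(0,1)$ of*
$$\rho^{1+s_1}+\rho^{1+s_2}=1 .$$
*It is attained by O-learning with the quantile loss at level $\tau=\rho_*^{1+s_1}$.*

**Proof:** Attainment follows from a standard chord comparison; see Lovász and Vempala (2007) for the log-concave inequality. Let $a^*$ be the maximizer, and let $t<a^*$ satisfy $q=Q(t)/Q(a^*)\in(0,1)$. Let $G$ agree with $Q$ at $t$ and $a^*$, with $G^{s_1}$ affine. We use $\log G$ if $s_1=0$, and continue $G$ by zero to the left if it reaches zero.

Then $Q\le G$ to the left of $t$, and $Q\ge G$ on $[t,a^*]$. Since $\int_{-\infty}^aG$ is proportional to $G(a)^{1+s_1}$,
$$\int_0^tQ\le q^{1+s_1}\int_0^{a^*}Q. \tag{1}$$
If the $\tau$-quantile lies to the left of $a^*$, its ratio $q$ therefore satisfies $q^{1+s_1}\ge\tau$. If it lies to the right, the reflected argument gives $q^{1+s_2}\ge1-\tau$. In both cases $q\ge\rho_*$.

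For the converse, Theorem 1 allows us to consider only a power rule $T$. Let $G_1$ be the increasing function $G$ above, restricted to the interval where $\delta\le G\le1$. Let $G_2$ be the corresponding decreasing shape with index $s_2$. Write $q_i=G_i(T(G_i))$, and let $F_i$ be the fraction of the integral of $G_i$ to the left of $T(G_i)$. Integration gives
$$F_1\ge q_1^{1+s_1}-\delta^{1+s_1},\qquad 1-F_2\ge q_2^{1+s_2}-\delta^{1+s_2}. \tag{2}$$

We claim that $F_1\le F_2$. If $T=T_{\infty,\tau}$, monotonicity of the two shapes gives $F_1\le\tau\le F_2$. If $p<\infty$, translate and rescale each $G_i$ so that it is a probability density, $T(G_i)=0$, and its value at $0$ is $1$. Let $Z_i$ have this density, and suppose $F_1>F_2$. For $y\ge0$, monotonicity gives
$$P(Z_1\le-y)\ge(F_1-y)_+\ge(F_2-y)_+\ge P(Z_2\le-y),$$
$$P(Z_1>y)\le(1-F_1-y)_+\le(1-F_2-y)_+\le P(Z_2>y).$$
The middle inequalities are strict at and near $y=0$. Thus the derivative of $E\ell_{p,\tau}(u,Z_i)$ at $u=0$ is strictly larger for $i=1$ than for $i=2$. Both derivatives vanish, a contradiction.

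Adding the inequalities in (2) now shows that the guarantee $\rho$ of $T$ satisfies
$$\rho^{1+s_1}+\rho^{1+s_2}\le1+\delta^{1+s_1}+\delta^{1+s_2}.$$
Let $\delta\to0$. ∎

When $s_1=s_2=s$, the optimum is $2^{-1/(1+s)}$ and $\tau=1/2$. Thus absolute deviation, the loss set aside in Lemma 1 of Chen et al. (2016), is a best possible convex loss. Letting $s\downarrow-1$ shows that unimodality alone permits no positive guarantee.

The ceiling is caused by convexity. Consider the nonconvex loss $-|u-a|^{\eta-1}$ for small $\eta>0$, which defines a potential center of the kind studied by O'Hara (2012). Rescale $Q\in\mathscr C(s_1,s_2)$ so that $\max Q=\int Q=1$. The resulting dose maximizes
$$J(u)=\frac\eta2\int|z|^{\eta-1}Q(u+z)\,dz\ \le\ \frac{1+Q(u)+\eta}2,$$
where the bound holds because $Q\le Q(u)$ on one side of $u$. By (1) and its reflection, the interval $\{Q\ge1-\eta\}$ has length at least $c\eta$, with $c$ depending only on $s_1,s_2$. At its midpoint, $J\ge(1-\eta)(c\eta/2)^\eta$. This loss therefore has guarantee $1-O(\eta\log(1/\eta))$.

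The guarantee of the quantile loss extends to estimated rules through their excess risk. Let $\mathscr R(f)=E[R\,\ell_{1,\tau}(f(\mathbf X),A)/\pi(A|\mathbf X)]$, with $\tau$ as in Theorem 2, and let $\mathscr R^*$ be its infimum over all rules.

**Corollary 1**—*If every $Q_{\mathbf x}$ lies in $\mathscr C(s_1,s_2)$ and is $C$-Lipschitz on $[0,1]$, then every IDR $f$ satisfies*
$$\mathscr V(f)\ge\rho_*\mathscr V(f_{opt})-\left[3C^2\{\mathscr R(f)-\mathscr R^*\}\right]^{1/3}.$$

**Proof:** For this loss, $L_Q''=Q$. Let $t=T_{1,\tau}(Q)$ and suppose $\Delta=Q(t)-Q(u)>0$. Then $|u-t|\ge\Delta/C$ and $Q(a)\ge\Delta-C|a-t|$. Hence
$$L_Q(u)-L_Q(t)\ge\int_0^{\Delta/C}(\Delta/C-y)(\Delta-Cy)\,dy=\frac{\Delta^3}{3C^2}.$$
Apply Theorem 2 and Jensen's inequality. ∎

Finally, let $\mathscr C_{full}$ be the class of nonzero continuous curves that are concave on all of $[0,1]$. The simulation models of Chen et al. (2016) are concave on their whole dose range. This class is not unit-free, and a learner can use the known endpoints to improve on $1/\sqrt2$. A ceiling remains nonetheless.

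**Theorem 3**—*The supremum over convex learners satisfies*
$$0.84\le\sup_{\mathscr L}\rho(\mathscr L,\mathscr C_{full})\le\cos^2(\pi/8)=\frac{2+\sqrt2}4 .$$

**Proof:** The lower bound is proved in Appendix B. For the upper bound, put $t=\frac12+\frac{\sqrt2}8$ and
$$Q^+(a)=\tfrac12+\left(1-\tfrac1{\sqrt2}\right)\left(a-\tfrac12\right),\qquad Q^-(a)=Q^+(a)-\tfrac1{\sqrt2}\left|a-\tfrac12\right| .$$
Both curves lie in $\mathscr C_{full}$. Their peaks are at $1$ and $1/2$, and at $t$ each equals $(2+\sqrt2)/4$ times its maximum.

A larger guarantee would force every recommendation for $\omega Q^+$ above $t$ and every recommendation for $\omega Q^-$ below $t$. Lemma 1 would then give $\int Q^+\psi_t<0<\int Q^-\psi_t$, and so
$$\int|a-\tfrac12|\,\psi_t(a)\,da<0 .$$
The reflected curves would give $\int|a-\frac12|\,\psi_{1-t}(a)\,da>0$. This contradicts $\psi_{1-t}\le\psi_t$. ∎

For comparison, take the truncated loss $\min(|u-a|/\phi,1)$ of Chen et al. (2016), with $u\in[\phi,1-\phi]$. It maximizes a symmetric local average of $Q$, which by concavity is at most $Q(u)$. The set $\{Q\ge(1-2\phi)\max Q\}$ has length at least $2\phi$, so this loss guarantees $1-2\phi$ on $\mathscr C_{full}$. For $\phi\le0.07$ its guarantee exceeds that of every convex learner.

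## 5 Extension to Drug Combinations

With $m$ drugs, the dose lies in $[0,1]^m$ and O-learning minimizes $\int Q(a)\ell(u,a)\,da$ over $u\in\mathbb R^m$. Here we consider continuous losses that are convex in $u$ and satisfy $\ell(u,a)>\ell(a,a)$ for $u\ne a$. The minimizers themselves are the recommended doses. Let $\rho_m$ be the supremum of the guarantees of these losses on the upper semicontinuous log-concave curves that are supported in the cube and have positive integral.

**Theorem 4**—*Let $\nu_m$ be the median of the gamma distribution with shape $m$ and scale $1$. Then*
$$e^{-m}\le\rho_m\le e^{-\nu_m}<e^{1/3-m}.$$

The first inequality follows by using least squares: Fradelizi (1997) proved that an integrable log-concave function on $\mathbb R^m$ is at least $e^{-m}$ times its supremum at its centroid. The last follows from $m-1/3<\nu_m<m$ (Chen and Rubin, 1986). The middle inequality is new and is proved in Appendix C. In every dimension, therefore, least squares is within a factor $1.4$ of the best convex loss, and the exponential decay cannot be avoided.

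## 6 Discussion

Table 1 collects the guarantees. With one drug and a concavity restriction, a convex fit retains a substantial share of the optimal value. With several drugs, the worst-case share falls quickly.

**Table 1.** Guaranteed fraction of the optimal value

| Dose-response curve | Least squares | Best convex loss |
|---|---|---|
| Unimodal | $0$ | $0$ |
| Log-concave | $1/e$ | $1/2$ |
| Concave rise, log-concave fall | $1/e$ | $(\sqrt5-1)/2$ |
| Concave on its support | $2/3$ | $1/\sqrt2$ |
| Concave on the whole range | $2/3$ | between $0.84$ and $0.854$ |
| Log-concave, $m$ drugs | $e^{-m}$ | between $e^{-m}$ and $1.4e^{-m}$ |

We have not determined the exact constant in Theorem 3, or in Theorem 4 for $m\ge2$. A multivariate version of Theorem 1 might settle the latter.

The results concern one fitted score per drug. Discretizing the dose and fitting many scores is a different convex method, to which the ceilings do not apply. The guarantees also refer to unrestricted rules. For a restricted class, such as linear rules, the approximation error enters through the excess risk in Corollary 1.

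# APPENDIX

## A Proof of Theorem 1

Let $\psi_t(a)$, $0<t<1$, be jointly measurable, integrable in $a\in[0,1]$ and nondecreasing in $t$. Suppose that for every $t$:

**(A1)** $(t-a)\psi_t(a)\ge0$ for almost every $a$.

**(A2)** $\psi_t$ does not vanish almost everywhere on any left or right neighborhood of $t$.

For a shape $Q$ and a real number $c$, call $(Q,c)$ a *positive pair* if there is $\sigma_0>0$ such that
$$\int Q(c-z)\,\psi_t(t-\sigma z)\,dz\ge0\qquad\text{for all }t\in[\tfrac14,\tfrac34],\ 0<\sigma<\sigma_0 .$$
Define *negative pairs* by reversing the inequality.

**Lemma 2**—*Under (A1) and (A2), there is a power rule $T$ with $T(Q)\le c$ for every positive pair and $T(Q)\ge c$ for every negative pair.*

**Proof:** By an affine change of each pair, we may assume that every shape has support $[0,1]$.

*Step 1: the case $p=\infty$.* A positive pair has $c>0$. Otherwise (A1) would force $\psi_t$ to vanish on $(t+\sigma|c|,\,t+\sigma(1+|c|))$ for all small $\sigma$, contrary to (A2). Similarly, a negative pair has $c<1$.

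If the value of $c$ in each negative pair is at most its value in each positive pair, some $\tau\in[0,1]$ lies between the two sets of values. Then $T_{\infty,\tau}$ proves the lemma. We may therefore assume that there are a positive pair $(Q_1,c_1)$ and a negative pair $(Q_2,c_2)$ with $0<c_1<c_2<1$.

*Step 2: averaging over position.* Let $\chi(t)=\exp[-1/\{(t-\frac14)(\frac34-t)\}]$ on $(\frac14,\frac34)$, and let $\chi=0$ elsewhere. For small $|y|$, put
$$\Psi(y)=\int\chi(t)\psi_t(t-y)\,dt=\int\chi(a+y)\psi_{a+y}(a)\,da .$$
By monotonicity in $t$, the null set in (A1) can be chosen independently of $t$. So for $y\ne0$ the integrand has the sign of $y$. By Fubini's theorem, each pair satisfies, for all small $\sigma$,
$$\int Q(c-z)\Psi(\sigma z)\,dz\ \begin{cases}\ge0&\text{if it is positive,}\\ \le0&\text{if it is negative.}\end{cases} \tag{3}$$

We next show that $\Psi$ is almost monotone. For $|t-t'|\le\delta$ and small $\delta$,
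$$|\chi(t')-\chi(t)|\le C\delta^{1/3}\chi(t)+e^{-\delta^{-1/3}} .$$
Indeed, if $t$ is at least $\delta^{1/3}$ inside the support, then $(\log\chi)'=O(\delta^{-2/3})$ between $t$ and $t'$. Otherwise both values are at most $e^{-\delta^{-1/3}}$.

The relevant functions $\psi_t$ are dominated by the integrable function $|\psi_{1/8}|+|\psi_{7/8}|$. Hence, for small nonzero $y<y'\le y+\delta$,
$$\Psi(y')\ge\int\chi(a+y')\psi_{a+y}(a)\,da\ge\Psi(y)-C\delta^{1/3}|\Psi(y)|-Ce^{-\delta^{-1/3}} . \tag{4}$$

*Step 3: a doubling inequality.* Put $P(y)=\int_0^y\Psi$ and $N(y)=-\int_{-y}^0\Psi$. Both are positive by (A2). Choose $0<\varepsilon<\min(c_1,1-c_2)$ so small that
$$\Lambda=\frac{(c_2-\varepsilon)(1-c_1-\varepsilon)}{c_1(1-c_2)}>1 .$$
The shapes $Q_1,Q_2$ are at most $1$, and are at least some $1/B>0$ on $[\varepsilon,1-\varepsilon]$. Applying (3) to the two pairs gives
$$N((1-c_1-\varepsilon)\sigma)\le BP(c_1\sigma),\qquad P((c_2-\varepsilon)\sigma)\le BN((1-c_2)\sigma). \tag{5}$$
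Thus $P(\Lambda y)\le B^2P(y)$ for small $y$. By iteration, $P(y)$ is bounded below by a constant times a power of $y$. Also, for each fixed $M$, we have $P(M\sigma)+N(M\sigma)\le C_MP(\sigma)$ for small $\sigma$.

*Step 4: passing to small scales.* Define $\Psi_\sigma(z)=\sigma\Psi(\sigma z)/P(\sigma)$. Then $\int_0^1\Psi_\sigma=1$ and $\int_{-M}^M|\Psi_\sigma|\le C_M$. By (4) and the polynomial lower bound on $P$,
$$\Psi_\sigma(z')\ge\Psi_\sigma(z)-o(1)\{|\Psi_\sigma(z)|+1\}$$
as $\sigma\to0$, uniformly over nonzero $z<z'$ in any bounded interval.

Averaging this inequality over $z'\in[M,M+1]$, or over $z\in[-M-1,-M]$, shows that $\Psi_\sigma$ is uniformly bounded on $[-M,M]\setminus\{0\}$. It is therefore within $o(1)$ of its running supremum there. By Helly's selection theorem, a subsequence converges in $L^1_{loc}(\mathbb R)$ to a nondecreasing function.

*Step 5: removing the dependence on scale.* Let $\mathscr K$ be the set of nondecreasing functions $\Phi$ that satisfy $z\Phi(z)\ge0$, $\int_0^1\Phi=1$, and (3) with $\Phi$ in place of $\Psi$ for all pairs and **all** $\sigma>0$. This set is convex and closed in $L^1_{loc}$, and Step 4 shows that it is nonempty.

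Its members satisfy (5) at every scale. They are therefore uniformly bounded on bounded sets, so $\mathscr K$ is compact. They also satisfy $\int_0^\lambda\Phi>0$ for every $\lambda>0$. The maps
$$(S_\lambda\Phi)(z)=\frac{\lambda\Phi(\lambda z)}{\int_0^\lambda\Phi}$$
are continuous from $\mathscr K$ to itself, and $S_\lambda S_{\lambda'}=S_{\lambda\lambda'}$.

By the Schauder–Tychonoff theorem, each $S_\lambda$ has a nonempty compact set of fixed points. For $\lambda=2^{2^{-j}}$ these sets decrease with $j$, so they have a common element $\Phi$. Now let $P$ and $N$ denote its integrals as in Step 3. They satisfy
$$P(\lambda y)=P(\lambda)P(y),\qquad N(\lambda y)=P(\lambda)N(y)$$
for a dense set of $\lambda$, and by continuity for all $\lambda>0$.

Hence $P(y)=y^p$ and $N(y)=\beta y^p$. Convexity of $P$ and $P(0)=0$ give $p\ge1$, and (5) gives $\beta>0$. Put $\tau=\beta/(1+\beta)$. Then $\int Q(c-z)\Phi(z)\,dz$ is a positive multiple of the derivative of $\int Q(a)\ell_{p,\tau}(u,a)\,da$ at $u=c$. So (3) proves the lemma with $T=T_{p,\tau}$. ∎

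To prove Theorem 1, it suffices to find one $T$ that works for the class of copies of each single shape. If $\mathscr L$ has guarantee zero on all these classes, any $T$ will do.

Otherwise, there is a shape $Q_0$ whose copies always receive recommendations within their support. Every $t\in(0,1)$ is then separating, and Lemma 1 supplies $\psi_t$. The integral of $\psi_t$ against a copy of $Q_0$ is strictly positive if the copy is supported to the left of $t$, and strictly negative if it is supported to the right. Shrinking the copies to Lebesgue points of $\psi_t$ gives (A1), and strictness gives (A2). Let $T$ be the rule from Lemma 2.

Now take any shape $Q$ on whose copies $\mathscr L$ has guarantee $\rho>0$, and write $[\alpha_-,\alpha_+]=\{Q\ge\rho\max Q\}$. If $c>\alpha_+$, all doses recommended for the copy $a\mapsto Q(c+(a-t)/\sigma)$ are below $t$. By Lemma 1, $(Q,c)$ is a positive pair. Similarly, $(Q,c)$ is a negative pair if $c<\alpha_-$. Thus $T(Q)\in[\alpha_-,\alpha_+]$, and $T$ has guarantee at least $\rho$ on the copies of $Q$. ∎

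## B Proof of the Lower Bound in Theorem 3

Put $l=0.18$, $b=0.82$, $\rho=0.84$ and $\varepsilon=0.16$. For $Q\in\mathscr C_{full}$, let
$$x=Q(l),\qquad y=Q(\tfrac12),\qquad z=Q(b),\qquad \theta=\frac{z-x}{1.28\,y}.$$
Concavity and nonnegativity give $x,z\in[0.36y,1.64y]$, so $|\theta|\le1$. Define the link by
$$h(\theta)=\begin{cases}0.5+0.4\theta,&0\le\theta\le\frac14,\\ 0.92-0.08/\theta,&\frac14\le\theta\le1,\end{cases}$$
with $h(-\theta)=1-h(\theta)$ and constant continuation outside $[-1,1]$. We show that $Q(h(\theta))\ge\rho\max Q$.

This suffices for the theorem. Indeed, $\theta$ minimizes $0.64yu^2-(z-x)u$. Take $\ell_0=0$ and
$$\ell_1(u,a)=0.64u^2I(|a-\tfrac12|\le\delta)+uI(|a-l|\le\delta)-uI(|a-b|\le\delta).$$
This replaces $x,y,z$ by local averages. When $\max Q=1$, the curve is $10$-Lipschitz on $[0.1,0.9]$ and $y\ge\frac12$. Since $h$ is Lipschitz, the guarantee is at least $0.84-O(\delta)$.

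*Numerical inequalities.* For $0\le c\le B$, define
$$\Gamma(c,B)=\left(\sqrt{\rho c}+\sqrt{\varepsilon(B-c)}\right)^2,$$
and put
$$U(\theta)=\frac{\left(\sqrt{0.1512}+0.32\sqrt{1-\theta}\right)^2}{1-1.28\theta},\qquad W(\theta)=\Gamma(0.18+0.64\theta,\,b).$$
We need
$$U(\theta)\ge\max(0.5+0.4\theta,\ 0.28+1.28\theta)\quad\text{for }-1\le\theta<1/1.28, \tag{6}$$
$$W(\theta)\ge h(\theta)\quad\text{for }0\le\theta\le0.795. \tag{7}$$

Since $\sqrt{1-\theta}\ge1-\theta/2-\theta^2/2$, the numerator of $U$ is at least $0.5024-0.2268\theta-0.1244\theta^2$. So (6) follows from positivity of
$$0.0024+0.0132\theta+0.3876\theta^2\quad\text{and}\quad0.2224-1.1484\theta+1.514\theta^2 .$$
Both have negative discriminant. The second line in (6) is tangent to the concave function $0.92-0.08/\theta$ at $1/4$. Hence $U\ge h$ on $[0,1/1.28)$.

For (7), note that $W$ is concave. On each interval below, the listed line is $h$ itself or a tangent to $0.92-0.08/\theta$, and $W$ exceeds it at both endpoints.

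| Interval | Line above $h$ | Lower bounds for $W$ at the endpoints |
|---|---|---|
| $[0,0.25]$ | $0.5+0.4\theta$ | $0.502,\ 0.658$ |
| $[0.25,0.45]$ | $0.52+0.5\theta$ | $0.658,\ 0.747$ |
| $[0.45,0.6]$ | $0.6+0.32\theta$ | $0.747,\ 0.793$ |
| $[0.6,0.7]$ | $0.68+0.18\theta$ | $0.793,\ 0.812$ |
| $[0.7,0.795]$ | $0.72+0.125\theta$ | $0.812,\ 0.820$ |

The two formulas defining $h$ agree at $1/4$ and $0.8$. Comparing them shows that $h(\theta)\ge0.5+0.4\theta$ on $[0,0.8]$ and $h(\theta)\ge0.92-0.08/\theta$ on $(0,1]$.

*A chord inequality.* By symmetry, assume $\theta\ge0$. Put $t=h(\theta)$ and $S=1.28\theta$, so that $z=x+Sy$. Suppose $Q(t)<\rho Q(v)$ for a maximizer $v$. Let $H$ be the affine function that agrees with $Q$ at $t$ and $v$. Then $Q\ge H$ between these points and $Q\le H$ outside them.

If $0<v<t$, normalize $Q(v)=v$ and write the slope of $H$ as $-\kappa$. Then $t>v(1+\varepsilon/\kappa)$. Suppose $H(B)\ge c$ with $0\le c\le B$, and put $w=\kappa/(1+\kappa)$. This gives $v\ge c+w(B-c)$. By the Cauchy–Schwarz inequality,
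$$t>\{c+w(B-c)\}(\rho+\varepsilon/w)\ge\Gamma(c,B). \tag{8}$$

We now exclude every position of $v$.

*Case 1: $v\le l$.* Since $z\ge x$, concavity forces $Q$ to be constant on $[v,b]$. Then $\theta=0$ and $t=\frac12$ is optimal, a contradiction.

*Case 2: $l<v\le\frac12$.* Normalize $Q(v)=v$. Then $x\ge l$ and $z\le y$, so $S<1$ and $t\le b$. Thus $H(b)\ge z\ge l+SH(\frac12)$. Apply (8) with $B=(b-S/2)/(1-S)$ and $c=l/(1-S)$. It gives $t>U(\theta)\ge h(\theta)$, a contradiction.

*Case 3: $\frac12<v<t$.* With the same normalization, $x\ge l$ and $y\ge\frac12$. Hence $z\ge c:=0.18+0.64\theta$.

If $t\le b$, then $c\le H(b)<\rho b$, so $\theta<0.795$. Now (8) gives $t>W(\theta)$, contrary to (7).

If $t>b$, we use that $Q(a)/(1-a)$ is nondecreasing:
$$\frac{Q(t)}{Q(v)}\ge(1-t)\max\left(\frac1{1-v},\frac c{lv}\right)\ge(1-t)\left(1+\frac cl\right)=0.08\left(\frac{50}9+\frac2\theta+\frac{32\theta}9\right).$$
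The last expression is at least $0.08\cdot98/9>\rho$, again a contradiction.

*Case 4: $t<v\le b$.* Here $\theta<0.8$. Normalize $Q(v)=1-v$. Then $l\le z\le H(l)+SH(\frac12)$. Reflect the dose axis and apply (8) with $B=(b+S/2)/(1+S)$ and $c=l/(1+S)$. This gives $1-t>U(-\theta)\ge0.5-0.4\theta$, contrary to $h(\theta)\ge0.5+0.4\theta$.

*Case 5: $v>\max(t,b)$.* The slope of $H$ is at most that of the chord over $[l,b]$, which is $2\theta y\le2\theta H(\frac12)$. Hence $\theta>0$ and
$$\frac{Q(t)}{Q(v)}\ge\frac{H(t)}{H(1)}\ge\frac{1+\theta(2t-1)}{1+\theta}\ge\rho,$$
because $t\ge0.92-0.08/\theta$. This excludes the last case. ∎

## C Proof of Theorem 4

Suppose a loss has guarantee $e^{-\gamma}>0$. Let $\mathbf o=(\frac12,\ldots,\frac12)\in\mathbb R^{m-1}$, and let $\psi_t(a)$ be the right derivative in $t$ of $\ell((t,\mathbf o),(a,\mathbf o))$. It is nondecreasing in $t$, positive for $t>a$ and negative for $t<a$. Thus (A1) and (A2) hold.

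Fix $M\ge2m$, and let $G$ be a shape proportional to $r^{m-1}e^{-r}I(0\le r\le M)$. With $r=(a-b)/\sigma$, consider the log-concave curves
$$Q_\delta(a,\mathbf z)=e^{-r}I(0\le r\le M,\ \|\mathbf z-\mathbf o\|\le\delta r),$$
for parameters that keep the support in the cube. By the guarantee, their recommended doses lie in the part of the cone where $r\le\gamma$.

As $\delta\to0$, the criterion multiplied by $\delta^{1-m}$ converges locally uniformly in $u$ to a positive multiple of
$$\int G((a-b)/\sigma)\,\ell(u,(a,\mathbf o))\,da .$$
The limit therefore has a minimizer $(t,\mathbf o)$ with $t\le b+\sigma\gamma$. By convexity, $(G,c)$ is a positive pair for every $c>\gamma$. Reversing the cone shows that $(G(-\,\cdot),-c)$ is a negative pair.

Lemma 2 and reflection now give $p$ and $\tau$ with $T_{p,\tau}(G)\le\gamma$ and $T_{p,1-\tau}(G)\le\gamma$. Power rules are nondecreasing in $\tau$, so $T_{p,1/2}(G)\le\gamma$.

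Let $\mu\le\nu_m<m$ be the median of $G/\int G$. We claim that $T_{p,1/2}(G)\ge\mu$. For $p=\infty$, this is $M/2\ge\mu$. For finite $p$, put $D(y)=G(\mu+y)-G(\mu-y)$, so that $\int_0^\infty D=0$. On $[0,\mu)$, the function
$$\log\frac{G(\mu+y)}{G(\mu-y)}=(m-1)\log\frac{\mu+y}{\mu-y}-2y$$
is convex and vanishes at $0$. For $y>\mu$ we have $D(y)\ge0$. Thus $D$ is first nonpositive and then nonnegative, which gives $\int_0^\infty y^{p-1}D(y)\,dy\ge0$. The derivative of the symmetric power criterion at $\mu$ is therefore nonpositive, proving the claim.

Hence $\gamma\ge\mu$. Letting $M\to\infty$ gives $\gamma\ge\nu_m$. ∎
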